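\documentclass[reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}{Conjecture}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ib}{\mathbf{i}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\hs}{\mathrm{hs}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Haf}{\operatorname{Haf}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\poly}{\operatorname{poly}}
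\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\ghe}{|\mathrm{GHE}|_\pm^2}
\newcommand{\gpe}{|\mathrm{GPE}|_\pm^2}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\bpp}{\mathsf{BPP}}
\newcommand{\fbpp}{\mathsf{FBPP}}
\numberwithin{equation}{section}

\begin{document}
\title[Gaussian boson sampling with a fixed interferometer]{Hiding and hardness for Gaussian boson sampling with a fixed interferometer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hardness argument for Gaussian boson sampling (GBS) draws a new Haar random interferometer for each instance, whereas many devices have a single fixed interferometer. We determine which fixed interferometers have the hiding property when only the phases of the squeezers are random. Draw output modes from the intensity profile of the device, and normalize by that profile. Then the off-diagonal entries of a polynomially large submatrix are inverse-polynomially close to independent Gaussians, in total variation, if and only if a classical mixing condition holds: two distinguishable photons from a common source exit through nearly independent ports, and these ports rarely identify the source. The squeezing strengths may be unequal. Examples include typical Haar unitaries and the Fourier and Hadamard transforms with polynomially many squeezers, and a uniform ring of waveguides of suitable length.

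For lossless, weakly pumped mixing devices, we prove that sampling to inverse-polynomial error is equivalent to additive estimation of Gaussian hafnians, given an $\np$ oracle and a description of the device. The conjectures used for Haar random GBS therefore give hardness for each such device, even after unlimited classical preprocessing. We also construct a sampler with polynomially bright sources and no random or adjustable element, which is hard under the conjectures of Aaronson and Arkhipov.
\end{abstract}

\maketitle

\section{Introduction}

In Gaussian boson sampling (GBS) \cite{hamilton}, $M$ single-mode squeezed vacua enter a lossless interferometer $U\in\mathrm U(M)$, and the photons in each output mode are counted. The $k$th input has a squeezing strength $s_k\ge0$ and a phase $z_k$ on the unit circle. Put $t_k=\tanh s_k$. The probability of one photon in each mode of a set $S$ of even size, and none elsewhere, is \cite{hamilton,kruse}
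\begin{align}\label{eqn:prob}
P_z[S]=\prod_{k=1}^M(1-t_k^2)^{1/2}\,\big|\Haf[A(z)_{S,S}]\big|^2,\qquad A(z)=U\diag(t_kz_k)U^T.
\end{align}
Here the hafnian $\Haf X$ is the sum, over all perfect matchings of the indices, of the product of the matched entries $X_{ab}$. It does not involve the diagonal of $X$.

Following Aaronson and Arkhipov \cite{aa}, the case for hardness of approximate sampling has two ingredients.
\begin{enumerate}
\item A conjecture that hafnians of Gaussian matrices are $\#\mathsf P$-hard to estimate on average.
\item A hiding property: a random submatrix $A_{S,S}$, suitably normalized, is close in law to a Gaussian matrix. A simulator then cannot tell which outcome carries the instance of interest.
\end{enumerate}
For Haar random $U$ and $K$ equal squeezers, (2) is now known. After the sparse regime and the case $K=M$ \cite{aa,deshpande,smg}, Shou, Gorshkov, Galitski and Miller \cite{sggm} proved it for every $K$, with error $O(N/\sqrt K)$ for $N\times N$ submatrices. Zhao \cite{zhao} obtained the error $O(N^2/M)$ with respect to a Gaussian Gram ensemble.

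These theorems average over $U$, so they say nothing about any one interferometer. The experiments \cite{zhong20,zhong21}, however, have a fixed interferometer, and what is programmed in \cite{zhong21} is the vector of input phases. The conflict between programmability and low loss is emphasized in \cite{deshpande}. A simulator for such a device may be tailored to $U$, with arbitrary preprocessing, and the Haar argument does not exclude it. Nor does that argument apply to structured networks, where the absence of hiding has been identified as an obstacle \cite{goj}.

We show that the interferometer need not be random. We give a necessary and sufficient condition for a fixed interferometer to have the hiding property under random input phases. It involves only the squeezing strengths and the intensities $|U_{ik}|^2$, which can be measured with classical light. We then show that, at weak pumping, all devices satisfying the condition are equally hard up to an $\np$ oracle.

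\subsection{Preliminaries}

We write $\dtv$ for total variation distance (TVD), $\Law(X)$ for the law of $X$, and $\gamma_d$ for the law of $d$ independent standard complex Gaussians. A symmetric $N\times N$ matrix is identified with the vector of its $d=\binom N2$ entries above the diagonal. Vectors carry the Euclidean norm, and $\|\cdot\|_\hs$ is the Hilbert--Schmidt norm.

We separate the overall \emph{pump strength} $T$ from the profile $q$ of the squeezers:
\begin{align*}
T=\sum_kt_k^2,\qquad q_k=\frac{t_k^2}{T},\qquad K=\Big(\sum_kq_k^2\Big)^{-1}.
\end{align*}
For weak squeezing, $T$ is approximately the mean photon number. When the nonzero strengths are equal, $K$ is the number of squeezers. A \emph{device} is a pair $(U,q)$.

To a device we attach a classical experiment. Choose a source $k$ with law $q$ and send two distinguishable photons into it. Given $k$, their exit ports $i,j$ are independent, each with law $|U_{\cdot k}|^2$. The laws of $i$ and of $(i,j)$ are
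\begin{align*}
p_i=\sum_kq_k|U_{ik}|^2,\qquad p_{ij}=\sum_kq_k|U_{ik}|^2|U_{jk}|^2 .
\end{align*}
Let $\P[k\,|\,i,j]$ be the conditional law of the source, and define
\begin{align}\label{eqn:params}
\nu=\frac12\sum_{i,j}|p_{ij}-p_ip_j|,\qquad
\kappa=\sum_{i,j}p_{ij}\sum_k\P[k\,|\,i,j]^2,\qquad
\omega=\nu+\sqrt\kappa .
\end{align}
Thus $\nu$ measures the dependence between the two ports, and $\kappa$ is the probability that a guess drawn from $\P[\,\cdot\,|\,i,j]$ is the true source. The matrix $(|U_{ik}|^2)$ is doubly stochastic, and $q_k$ and $\P[k\,|\,i]$ are conditional expectations of $\P[k\,|\,i,j]$. Jensen's inequality therefore gives
\begin{align}\label{eqn:jensen}
\sum_ip_i^2\le\sum_kq_k^2\le\sum_ip_i\sum_k\P[k\,|\,i]^2\le\kappa .
\end{align}
A \emph{family} consists of one $M$-mode device for each power of two $M$. It is \emph{mixing} if $\omega\le M^{-a}$ for some $a>0$ and all large $M$.

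Finally, let $\ib=(i_1,\ldots,i_N)$ be independent output labels with law $p$, independent of $z$. The normalized submatrix $Z_N\in\C^d$ is
\begin{align}\label{eqn:Z}
(Z_N)_{ab}=\frac{A(z)_{i_ai_b}}{\sqrt{Tp_{i_a}p_{i_b}}},\qquad 1\le a<b\le N .
\end{align}
It does not depend on $T$. For equal squeezers and uniform $p$, this is the normalization $MK^{-1/2}$ of \cite{sggm}. By \eqref{eqn:jensen}, the labels are distinct with probability at least $1-d\kappa$.

\subsection{Main results}

Our first two theorems hold for every device, with an absolute constant $C$. In both, the phases $z_k$ are independent and uniform on the unit circle.

\begin{thm}[hiding with a fixed interferometer]\label{thm:hiding}
For every device and every $N\ge2$,
\begin{align}
\dtv(\Law(Z_N),\gamma_d)\le\E_\ib\,\dtv\big(\Law(Z_N\,|\,\ib),\gamma_d\big)\le CN^2(\nu+\sqrt\kappa).
\end{align}
\end{thm}

\begin{thm}[mixing is necessary]\label{thm:converse}
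For every device and every $N\ge2$,
\begin{align}
\nu+\kappa\le C\bigg(\dtv(\Law(Z_N),\gamma_d)+\sqrt{\frac{\log M}{N}}\bigg)^{1/2}.
\end{align}
Consequently, a family is mixing if and only if there is $c>0$ such that $\dtv(\Law(Z_N),\gamma_d)\le M^{-c}$ for $N=\lceil M^c\rceil$ and all large $M$.
\end{thm}

The parameter $\omega$ is easy to estimate in examples.

\begin{prop}[mixing devices]\label{prop:examples}
\leavevmode
\begin{enumerate}[(i)]
\item If $|U_{ik}|^2=1/M$ for all $i,k$, as for the Fourier and Hadamard transforms, then $\omega=K^{-1/2}$ for every $q$.
\item If $q$ is fixed and $U$ is Haar random, then $\E\,\omega^2=O(1/K)$.
\item If $q$ is uniform and $U=e^{-\ii\tau H}$, where $H$ is the adjacency matrix of the $M$-cycle and $\tau\ge M$, then
\[
\omega^2=O\big((M/\tau)^{4/3}+\tau^{8/3}M^{-3}\big).
\]
This family is mixing for $\tau=M^{1+b}$ with $0<b<1/8$.
\item For the Hadamard transform with uniform $q$ and $N\ge4$, we have $\dtv(\Law(Z_N),\gamma_d)\ge1-M/\binom N4$.
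\end{enumerate}
\end{prop}

\begin{rmk}
\leavevmode
\begin{enumerate}[(i)]
\item In cases (i) and (ii), hiding holds for $N=o(K^{1/4})$. This range is smaller than the range $N=o(K^{1/2})$ that \cite{sggm} obtains by averaging over $U$. By (iv), the exponent $1/4$ cannot be improved in the generality of Theorem~\ref{thm:hiding}.
\item By (ii) and the Borel--Cantelli lemma, if $K\ge M^{b}$ for some $b>0$, then almost every sequence of Haar unitaries is a mixing family.
\item Theorem~\ref{thm:converse} concerns hiding with the labels and normalization of \eqref{eqn:Z}. It does not say that devices which fail to mix are easy to simulate.
\item Classical random walks were related to random optical circuits in \cite{siwgg}, in order to study entanglement and convergence to Haar measure. Our condition needs no closeness to Haar measure. Uniform hopping in one dimension was studied as a sampling problem, with Fock inputs, in \cite{mmd}.
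\end{enumerate}
\end{rmk}

For the hardness results we use the problem and the conjecture of \cite{sggm} without change.

\begin{problem}[$\ghe$]
Let $N$ be even, and let $X$ be a symmetric $N\times N$ complex Gaussian matrix whose entries on and above the diagonal are independent and centered, with variance $2$ on the diagonal and $1$ above it. Given $X$ and $\varepsilon,\delta>0$, output $|\Haf X|^2\pm\varepsilon(N-1)!!$ with probability at least $1-\delta$, in time $\poly(N,1/\varepsilon,1/\delta)$.
\end{problem}

\begin{conj}[{\cite[Conjecture 2]{sggm}}]\label{conj:ghe}
Every oracle $\mathcal O$ solving $\ghe$ satisfies $\mathsf P^{\#\mathsf P}\subseteq\bpp^{\mathcal O}$.
\end{conj}

Four values of each phase will suffice. A \emph{simulator} for a mixing family is a classical randomized $\poly(M)$-time algorithm with the following property, for some sufficiently small $c>0$. For all large $M$ and all integers $1\le T\le M^c$, on input $M$, $T$ and $z\in\{\pm1,\pm\ii\}^M$, it samples a law $P_z'$ with
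\begin{align}\label{eqn:sim}
\E_z\,\dtv(P'_z,P_z)\le M^{-c}.
\end{align}
Here $z$ is uniform, and $P_z$ is the full output law of the device at pump strength $T$. Call a family \emph{computable} if the entries of $U$ and $q$ can be computed to $b$ bits in time $\poly(M,b)$.

\begin{thm}[main hardness result]\label{thm:hardness}
Fix a computable mixing family and an oracle $\mathcal O$.
\begin{enumerate}[(i)]
\item If the family has a simulator with oracle $\mathcal O$, then $\ghe\in\fbpp^{\np^{\mathcal O}}$.
\item If $\ghe\in\fbpp^{\mathcal O}$, then the family has a simulator with oracle $\mathcal O$.
\end{enumerate}
Both statements hold for all mixing families if the algorithms may take polynomial advice. In particular, if Conjecture~\ref{conj:ghe} holds and the polynomial hierarchy does not collapse, then no mixing family has a simulator, even one whose advice depends arbitrarily on the interferometer.
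\end{thm}

So, under these hypotheses, weakly squeezed light in a uniform ring of waveguides is hard to simulate. Part (ii) shows that some hardness assumption on $\ghe$ is unavoidable in this regime. The two parts also give an unconditional statement: a simulator for one computable mixing family yields a simulator, with an $\np$ oracle, for every other. Since no Haar unitary has to be generated, the finite-precision hypothesis \cite[Assumption 1]{sggm} is not needed.

One may ask whether the phases can be fixed as well. Then $Z_N$ takes at most $M^N$ values, so Theorem~\ref{thm:hiding} has no direct analogue. For a suitable device, however, the Gaussian instance can be hidden entirely in the outcome. Let $\gpe$ be the problem of \cite{aa}: estimate $|\Per X|^2$ to within $\pm\varepsilon\, n!$, with probability $1-\delta$, for an $n\times n$ matrix $X\sim\gamma_{n^2}$. It is $\#\mathsf P$-hard under the conjectures of \cite{aa}.

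\begin{thm}[a sampler with no input]\label{thm:single}
There are explicit lossless Gaussian boson samplers $\mathcal F_{n,B}$, for integers $n\ge1$ and $B\ge2$, with $O(n^4)$ modes, mean photon number $O(n^2B)$, and fixed interferometer, squeezing strengths and phases, with the following property. If a classical randomized algorithm, given only $n$ and $B$, samples the photon counts of $\mathcal F_{n,B}$ to TVD error $1/B$ in time $\poly(n,B)$, then $\gpe\in\fbpp^\np$.
\end{thm}

The construction uses heralding, as in scattershot and bipartite GBS \cite{lund,grier}, where the interferometers are random. Letting measurement outcomes select the instance is familiar from measurement-based qubit models \cite{gwd}.

All our results concern ideal devices. Existing experiments are lossy, and are pumped far more strongly than in Theorem~\ref{thm:hardness}. We make no claim about that regime.

\subsection{Outline}
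The constants $C,c>0$ may change between occurrences. In estimates, they and the implicit constants are absolute.
\begin{itemize}
\item In Section~\ref{sec:hiding}, we prove Theorem~\ref{thm:hiding} from a dimension-free central limit theorem.
\item In Section~\ref{sec:converse}, we prove Theorem~\ref{thm:converse}.
\item In Section~\ref{sec:hardness}, we prove Theorem~\ref{thm:hardness}.
\item In Section~\ref{sec:single}, we construct $\mathcal F_{n,B}$ and prove Theorem~\ref{thm:single}.
\item In Section~\ref{sec:examples}, we prove Proposition~\ref{prop:examples}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:hiding}}\label{sec:hiding}

Given the labels, $Z_N$ is a sum of fixed vectors multiplied by independent phases. We first prove a TVD bound for such sums. We then show that orthogonality of the columns of $U$ makes the entries of $Z_N$ almost uncorrelated, which is the step that replaces Haar randomness.

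A sum of this kind is an eigenfunction of the Laplacian on a torus. Stein's method was applied to eigenfunctions by Meckes \cite{meckes}. We combine it with an integration by parts borrowed from Malliavin calculus; see \cite{nps} for related multivariate bounds on Gaussian space.

\begin{lem}[sums with random phases]\label{lem:clt}
Let $w_k\in\C^d$ be finitely many vectors, and put
\begin{align}\label{eqn:Delta}
\Sigma=\sum_kw_kw_k^\dagger,\qquad\beta=\sum_k\|w_k\|^4,\qquad\Delta^2=\|\Sigma-I\|_\hs^2+\beta .
\end{align}
If the $z_k$ are independent and uniform on the unit circle, then $\dtv(\Law(\sum_kz_kw_k),\gamma_d)\le C\Delta$.
\end{lem}

\begin{proof}
We may assume $\Delta\le1$, so that $\Sigma\le2I$. Write $z_k=e^{\ii\theta_k}$ and $\partial_k=\partial/\partial\theta_k$. Identify $\C^d$ with $\R^{2d}$, and set
\[
x_k=\sqrt2\,z_kw_k,\qquad y_k=\ii x_k,\qquad F=\sum_kx_k .
\]
We must compare $F$ with a standard Gaussian vector $\xi\in\R^{2d}$. The real vectors $x_k,y_k$ are orthogonal, have squared length $2\|w_k\|^2$, and satisfy $\partial_kx_k=y_k$ and $\partial_ky_k=-x_k$. Moreover $\sum_k(x_kx_k^T+y_ky_k^T)=2\Sigma_\R\le4I$, where $\Sigma_\R$ is $\Sigma$ viewed as a real matrix. Hence, for real $a_k,b_k$,
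\begin{align}\label{eqn:frame}
\Big\|\sum_k(a_kx_k+b_ky_k)\Big\|^2\le4\sum_k(a_k^2+b_k^2).
\end{align}

Define
\[
\Gamma=\sum_ky_ky_k^T=\Sigma_\R+\sum_k\tfrac12(y_ky_k^T-x_kx_k^T),\qquad V=\|\Gamma-I\|_\hs^2 .
\]
The terms of the last sum are independent. The $k$th term changes sign under $\theta_k\mapsto\theta_k+\pi/2$, so it is centered, and its squared Hilbert--Schmidt norm is $2\|w_k\|^4$. Thus $\E V=2\Delta^2$. Fix a smooth $\phi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$, and let $\chi=\phi(V)$. Then $\E(1-\chi)\le16\Delta^2$. On the support of $\chi$ we have $\Gamma\ge I/2$, so $\chi\Gamma^{-1}$ extends by zero to a smooth function of $\theta$.

Let $g:\R^{2d}\to\R^{2d}$ be $C^1$. Since $\partial_k[g(F)]=Dg(F)y_k$,
\[
\sum_k\big\langle\Gamma^{-1}y_k,\partial_k[g(F)]\big\rangle=\Tr\big(\Gamma^{-1}Dg(F)\Gamma\big)=\dv g(F)
\]
on the support of $\chi$. Multiplying by $\chi$ and integrating by parts on the torus gives
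\begin{align}\label{eqn:ibp}
\E\big[\chi\,(\dv g(F)-\langle F,g(F)\rangle)\big]=\E\langle\Xi,g(F)\rangle,
\end{align}
where
\[
\Xi=-\sum_k\partial_k(\chi\Gamma^{-1}y_k)-\chi F
=\Gamma^{-1}\Big[\chi(I-\Gamma)F+\chi\sum_k(\partial_k\Gamma)\Gamma^{-1}y_k-\sum_k(\partial_k\chi)y_k\Big].
\]

We bound the three terms in the bracket. The shift $\theta_k\mapsto\theta_k+\pi$ reverses $x_k$ and preserves $\Gamma$. The cross terms therefore vanish in
\[
\E\|(I-\Gamma)F\|^2=\E\sum_k\|(I-\Gamma)x_k\|^2\le4\E V=8\Delta^2 .
\]
Next, $\partial_k\Gamma=-x_ky_k^T-y_kx_k^T$. On the support of $\chi$, the vector $(\partial_k\Gamma)\Gamma^{-1}y_k$ is thus a combination of $x_k$ and $y_k$ with coefficients of size at most $4\|w_k\|^2$. Also
\[
|\partial_k\chi|\le2|\phi'(V)|\sqrt V\,\|\partial_k\Gamma\|_\hs\le C\|w_k\|^2 .
\]
By \eqref{eqn:frame}, the second and third terms have norm at most $C\sqrt\beta$. Hence $\E\|\Xi\|\le C\Delta$.

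Now let $f$ be smooth and compactly supported, with $|f|\le1$. Let
\[
f_t(x)=\E f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi\big),\qquad g=-\int_0^\infty\nabla f_t\,dt .
\]
The Ornstein--Uhlenbeck equation $\partial_tf_t=\dv\nabla f_t-\langle x,\nabla f_t\rangle$ gives $\dv g(x)-\langle x,g(x)\rangle=f(x)-\E f(\xi)$. Gaussian integration by parts in any one direction gives $\|\nabla f_t\|\le e^{-t}(1-e^{-2t})^{-1/2}$, so $\|g\|\le\pi/2$ everywhere. By \eqref{eqn:ibp},
\[
|\E f(F)-\E f(\xi)|\le\frac\pi2\,\E\|\Xi\|+2\E(1-\chi)\le C\Delta .
\]
The supremum of the left side over such $f$ is twice the TVD.
\end{proof}

Discard the sources with $q_k=0$ and the outputs with $p_i=0$. If $q_k>0$ and $p_i=0$ then $U_{ik}=0$, so the functions
\[
u_k(i)=U_{ik}/\sqrt{p_i}
\]
are orthonormal in $L^2(p)$. By \eqref{eqn:Z} we have $Z_N=\sum_kz_kw_k$, where the coordinate of $w_k$ at the pair $e=\{a,b\}$ is
\begin{align}\label{eqn:w}
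w_k(e)=\sqrt{q_k}\,u_k(i_a)u_k(i_b).
\end{align}
With $v_{ij}=p_{ij}/(p_ip_j)$, Bayes' rule reads
\begin{align}\label{eqn:bayes}
|w_k(e)|^2=v_{i_ai_b}\,\P[k\,|\,i_a,i_b],\qquad q_k|u_k(i)|^2=\P[k\,|\,i].
\end{align}
When $p_{ij}=0$ we set $\P[k\,|\,i,j]=0$.

\begin{lem}\label{lem:moments}
For the vectors \eqref{eqn:w}, the quantity $\Delta$ in \eqref{eqn:Delta} satisfies $\E_\ib\Delta\le N^2\omega$.
\end{lem}

\begin{proof}
We have
\[
\Delta\le\sum_e|\Sigma_{ee}-1|+\Big(\sum_{e\ne f}|\Sigma_{ef}|^2\Big)^{1/2}+\sqrt\beta .
\]
Since $\Sigma_{ee}=v_{i_ai_b}$, the first term has mean $2d\nu$.

If $e=\{a,b\}$ and $f=\{a,b'\}$ with $b\ne b'$, then
\[
\Sigma_{ef}=\sum_k\P[k\,|\,i_a]\,u_k(i_b)\overline{u_k(i_{b'})}.
\]
The random variables $u_k(i_b)\overline{u_k(i_{b'})}$ are orthonormal and independent of $i_a$. Hence $\E|\Sigma_{ef}|^2=\sum_ip_i\sum_k\P[k\,|\,i]^2$. If $e$ and $f$ are disjoint, the same argument gives $\E|\Sigma_{ef}|^2=\sum_kq_k^2$. Both values are at most $\kappa$ by \eqref{eqn:jensen}, so the second term has mean at most $d\sqrt\kappa$.

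Finally, put $\kappa_{ij}=\sum_k\P[k\,|\,i,j]^2$. The triangle inequality in $\ell^2$ and \eqref{eqn:bayes} give
\[
\sqrt\beta=\bigg(\sum_k\Big(\sum_e|w_k(e)|^2\Big)^2\bigg)^{1/2}\le\sum_{a<b}v_{i_ai_b}\sqrt{\kappa_{i_ai_b}} .
\]
The right side has mean $d\sum_{i,j}p_{ij}\sqrt{\kappa_{ij}}\le d\sqrt\kappa$. In total, $\E\Delta\le2d\omega\le N^2\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hiding}]
The first inequality is convexity of the TVD. For the second, apply Lemma~\ref{lem:clt} conditionally on $\ib$, and then Lemma~\ref{lem:moments}.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{sec:converse}

For labels $i,j$ in the support of $p$, let $W_{ij}=\sum_kz_k\sqrt{q_k}\,u_k(i)u_k(j)$, and set
\[
\epsilon_{ij}=\dtv(\Law(W_{ij}),\gamma_1),\qquad h=\sum_{i,j}p_ip_j\epsilon_{ij}.
\]

We first show that averaging over the labels cannot conceal non-Gaussian entries, because there are $d$ entries and only $N$ labels. Choose Borel sets $B_{ij}\subset\C$ with $\P[W_{ij}\in B_{ij}]-\gamma_1(B_{ij})=\epsilon_{ij}$, and define
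\[
f(x)=\max_{j_1,\ldots,j_N}\frac1d\sum_{a<b}\Big(\mathbf 1[x_{ab}\in B_{j_aj_b}]-\gamma_1(B_{j_aj_b})\Big).
\]
Then $|f|\le1$, and the choice $j_a=i_a$ shows that $\E f(Z_N)\ge h$. For $X\sim\gamma_d$, each of the at most $M^N$ averages is centered and subgaussian with variance proxy $1/(4d)$, by Hoeffding's lemma. Hence $\E f(X)\le\sqrt{N\log M/(2d)}$, and
\begin{align}\label{eqn:h}
h\le2\,\dtv(\Law(Z_N),\gamma_d)+\sqrt{\frac{\log M}{N-1}} .
\end{align}

Next fix $i,j$, and abbreviate $W=W_{ij}$, $v=v_{ij}$ and $\epsilon=\epsilon_{ij}$. Expanding in the phases and using \eqref{eqn:bayes},
\[
\E|W|^2=v,\qquad\E|W|^4=v^2(2-\kappa_{ij}),\qquad\E|W|^{2m}\le m!\,v^m .
\]
Couple $W$ to a standard complex Gaussian so that they differ with probability $\epsilon$. The Cauchy--Schwarz inequality gives
\[
|v-1|\le\sqrt{2\epsilon}\,(v+1),\qquad|v^2(2-\kappa_{ij})-2|\le\sqrt{24\epsilon}\,(v^2+1).
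\]
If $\epsilon\le1/32$, the first bound gives $3/5\le v\le5/3$ and $|v-1|\le C\sqrt\epsilon$, and the second then gives $\kappa_{ij}\le C\sqrt\epsilon$. Since $(1-v)_+$ and $\kappa_{ij}$ never exceed $1$, both are at most $C\sqrt\epsilon$ in every case. By Jensen's inequality,
\[
\nu=\sum_{i,j}p_ip_j(1-v_{ij})_+\le C\sqrt h,\qquad
\kappa\le\nu+\sum_{i,j}p_ip_j\kappa_{ij}\le C\sqrt h .
\]
Together with \eqref{eqn:h}, this proves the stated bound. If hiding holds with $N=\lceil M^c\rceil$ and error $M^{-c}$, the bound makes $\omega$ polynomially small. Conversely, if $\omega\le M^{-a}$, then Theorem~\ref{thm:hiding} gives hiding with $c=a/4$. \qed

\section{Hardness argument}\label{sec:hardness}

In this section we prove Theorem~\ref{thm:hardness}. Part (i) follows the plan of \cite{aa}, and takes from \cite[Lemma 4.1]{sggm} the idea of generating the hidden instance with an $\np$ oracle. The new difficulty is that $Z_N$ is discrete when the phases take four values, so it is never close to a Gaussian in TVD. We add a small amount of Gaussian noise and show that the hafnian is insensitive to it. We treat permanents at the same time, for use in Section~\ref{sec:single}.

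Let $N=2n\ge2$. Let $\Phi$ be either the $N\times N$ hafnian, with $d=\binom N2$ variables, or the $n\times n$ permanent, with $d=n^2$ variables. In both cases $d\le N^2/2$, and $\Phi$ is a sum of $H$ distinct multilinear monomials of degree $n$, where $H=(N-1)!!$ or $H=n!$. Put $\psi=|\Phi|^2/H$, which has mean $1$ under $\gamma_d$.

Fix $0<\eta\le1/2$. For a random vector $Z\in\C^d$ and an independent $G\sim\gamma_d$, define
\begin{align}\label{eqn:Y}
r=\frac{\eta^2}{N},\qquad\sigma=\frac{\eta^3}{N^2},\qquad Y=\frac{Z+\sigma G}{\sqrt{1+\sigma^2}} .
\end{align}
Call $Z$ \emph{$\eta$-good} if $\E\|Z\|^2=d$ and $\dtv(\Law(Y),\gamma_d)\le\eta$. Call a point $x\in\C^d$ \emph{stable} if $|\psi(x')-\psi(x)|\le\eta$ whenever $\|x'-x\|\le r$.

\begin{lem}[stability]\label{lem:stable}
A point $X\sim\gamma_d$ is stable with probability $1-O(\eta)$. If $Z$ is $\eta$-good, then with probability $1-O(\eta)$ the point $Y$ is stable and $|\psi(Y)-\psi(Z)|\le\eta$.
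\end{lem}

\begin{proof}
By multilinearity, $\Phi(X+y)-\Phi(X)=\sum_{j=1}^n\sum_{|J|=j}y^J\partial_J\Phi(X)$, where $J$ runs over sets of variables. We have
\[
\sum_{|J|=j}|y^J|^2\le\frac{\|y\|^{2j}}{j!},\qquad\E\sum_{|J|=j}|\partial_J\Phi(X)|^2=\binom njH\le\frac{n^j}{j!}H .
\]
By Cauchy--Schwarz, $\sup_{\|y\|\le r}|\Phi(X+y)-\Phi(X)|$ has $L^2$ norm at most $(e^{r\sqrt n}-1)\sqrt H$. Therefore
\[
\E\sup_{\|y\|\le r}|\psi(X+y)-\psi(X)|\le e^{2r\sqrt n}-1=O(\eta^2),
\]
and Markov's inequality gives the first claim. If $Z$ is $\eta$-good, it follows that $Y$ is stable with probability $1-O(\eta)$. Also $\E\|Y-Z\|^2\le2\sigma^2d\le\eta^2r^2$, so $\|Y-Z\|\le r$ with probability at least $1-\eta^2$.
\end{proof}

We will check goodness by Lindeberg's replacement method. If $|f|\le1$ and $g(x)=\E f(x+\sigma G)$, then differentiating the Gaussian density in the direction of $y$ gives
\begin{align}\label{eqn:deriv}
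\Big|\frac{d^m}{du^m}g(x+uy)\Big|\le C\,\frac{\|y\|^m}{\sigma^{m}},\qquad u\in\R,\quad m=3,4 .
\end{align}

\begin{lem}[four phases]\label{lem:four}
There is an absolute constant $0<c_0\le1$ with the following property. If $\omega\le c_0(\eta/N)^7$ and $z$ is uniform on $\{\pm1,\pm\ii\}^M$, then $Z_N$ is $\eta$-good.
\end{lem}

\begin{proof}
Each entry of $Z_N$ has second moment $\sum_{i,j}p_ip_jv_{ij}=1$. Now condition on $\ib$, and replace the phases one at a time by uniform phases on the circle. The two laws have the same moments $\E z_k^a\bar z_k^b$ for $a+b\le3$. By Taylor's theorem and \eqref{eqn:deriv}, the $k$th replacement changes the law of $Y$ by at most $C\|w_k\|^4\sigma^{-4}$ in TVD. The map \eqref{eqn:Y} preserves $\gamma_d$, so Lemma~\ref{lem:clt} gives
\[
\dtv(\Law(Y\,|\,\ib),\gamma_d)\le C\Delta+\min(1,C\beta\sigma^{-4})\le C\Delta\sigma^{-2}.
\]
By Lemma~\ref{lem:moments}, the average over $\ib$ is at most $CN^6\eta^{-6}\omega$. This is at most $\eta$ when $c_0$ is small.
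\end{proof}

\begin{rmk}[finite precision]\label{rmk:precision}
Below, ``polynomial'' means polynomial in $N/\eta$. Let $[x]$ be the result of rounding each real coordinate of $x$ to $2^{-b}\Z$, where $b$ is polynomial and large enough that $\|x-[x]\|\le r$. All the variables we sample, including $[Y]$, can be generated from polynomially many random bits with exponentially small TVD error. Indeed, labels with $p_i<2^{-M}$ and exponentially unlikely photon numbers may be dropped, and the remaining quantities can be computed to any polynomial number $b'$ of bits. Given $Z$, each real coordinate of $Y$ is Gaussian with standard deviation at least $\sigma/2$. It therefore lies within $2^{-b'}$ of a rounding boundary with probability $O(2^{-b'}(2^b+\sigma^{-1}))$. We absorb these errors into the terms $O(\eta)$.
\end{rmk}

We use two standard algorithms. Both run in randomized polynomial time with an $\np$ oracle, can be amplified to exponentially small failure probability, and relativize. Stockmeyer's algorithm \cite{stockmeyer} estimates the probability that a given circuit produces a given output, to any inverse-polynomial relative error. The algorithm of Bellare, Goldreich and Petrank \cite{bgp} samples a uniform input on which a given circuit produces a given output, if there is one.

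\begin{lem}[reduction]\label{lem:reduction}
Let $P_z$ be laws on a countable set of outcomes, indexed by a setting $z$. Suppose that a triple $(z,S,Z)$ can be sampled in polynomial time, that $S$ has law $Q$ and is independent of $z$, and that $Z$ is $\eta$-good. Suppose also that, with probability at least $1-\eta$,
\begin{align}\label{eqn:form}
P_z[S]=w\,Q[S]\,\psi(Z),
\end{align}
where $w=\Omega(N^{-1/2})$ is a fixed number and $wQ[S]$ is computable in polynomial time to high relative precision. If a polynomial-time algorithm with oracle $\mathcal O$ samples laws $P_z'$ with $\E_z\dtv(P'_z,P_z)\le\eta^2/N$, then a polynomial-time randomized algorithm with oracle $\np^{\mathcal O}$, given $X\sim\gamma_d$, outputs $\psi(X)\pm5\eta$ with probability $1-O(\eta)$.
\end{lem}

\begin{proof}
Since $S\sim Q$ is independent of $z$,
\[
\E\,\frac{|P'_z[S]-P_z[S]|}{wQ[S]}\le\frac{2\eta^2}{Nw}=O(\eta^2),\qquad\E\,\frac{P'_z[S]}{wQ[S]}\le\frac1w .
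\]
Let $\hat\psi(z,S)$ be Stockmeyer's estimate of $P_z'[S]$, with relative error $\eta^2/N$, divided by $wQ[S]$. By Markov's inequality and \eqref{eqn:form}, we have $|\hat\psi(z,S)-\psi(Z)|\le2\eta$ with probability $1-O(\eta)$. Lemma~\ref{lem:stable} then gives
\begin{align}\label{eqn:est}
\P\big[|\hat\psi(z,S)-\psi([Y])|>4\eta\big]=O(\eta).
\end{align}

The triple $(z,S,[Y])$ is computed from a uniform random string. Given $X$, sample a uniform string subject to $[Y]=[X]$, let $(z^*,S^*)$ be the pair it produces, and output $\hat\psi(z^*,S^*)$. The triples $(z^*,S^*,[X])$ and $(z,S,[Y])$ have the same conditional law given any attainable value of the last coordinate. Their last coordinates are $O(\eta)$-close in TVD, because $Z$ is $\eta$-good. So the triples are $O(\eta)$-close, and \eqref{eqn:est} holds for $(z^*,S^*,[X])$ as well. Finally, $|\psi([X])-\psi(X)|\le\eta$ when $X$ is stable.
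\end{proof}

We now put \eqref{eqn:prob} in the form \eqref{eqn:form}. Suppose $T\omega\le1/2$, so that $t_k^2=Tq_k\le T\sqrt\kappa\le1/2$. Using $-x-x^2\le\log(1-x)\le-x$ on $[0,1/2]$, we get
\[
\vartheta:=e^{T/2}\prod_k(1-t_k^2)^{1/2}\in[1-T^2\kappa,1].
\]
Let $Q_N$ be the law of the photon pattern $S$ formed by the labels $\ib$. When the labels are distinct, $Q_N[S]=N!\prod_ap_{i_a}$, and \eqref{eqn:Z} gives $|\Haf A(z)_{S,S}|^2=T^n|\Haf Z_N|^2\prod_ap_{i_a}$. Since $(N-1)!!=N!/(2^nn!)$, for distinct labels we obtain
\begin{align}\label{eqn:poisson}
P_z[S]=\vartheta\cdot e^{-T/2}\frac{(T/2)^n}{n!}\cdot Q_N[S]\,\psi(Z_N).
\end{align}
This also holds for $N=0$, with $\psi=1$.

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
Let $\omega\le M^{-a}$ for large $M$.

(i) Given $N,\varepsilon,\delta$, let $\eta$ be a small constant multiple of $\min(\varepsilon,\delta,1)$. With $c$ as in \eqref{eqn:sim}, choose a large power of two $M=\poly(N/\eta)$ such that $M^{-a}\le c_0(\eta/N)^7$ and $M^{-c}\le\eta^2/N$. Then $N\le M^c$, so we may run the simulator with $T=N$. By Lemma~\ref{lem:four}, $Z_N$ is $\eta$-good. The labels collide with probability at most $d\kappa\le\eta$. Otherwise \eqref{eqn:poisson} gives \eqref{eqn:form}, with $w=\vartheta e^{-n}n^n/n!=\Omega(N^{-1/2})$. Lemma~\ref{lem:reduction} now solves $\ghe$.

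(ii) We use rejection sampling with a truncated acceptance ratio, as is done for random qubit circuits in \cite{markov}. The truncation is controlled by the identity $\E|\Haf X|^4=N!$, which is the large-$K$ limit of a moment computed in \cite{ehrenberg}. Here is a direct proof. The monomials of $(\Haf X)^2$ correspond to covers of the $N$ indices by double edges and longer even cycles. A cover with $\ell_1$ double edges and $\ell_2$ longer cycles has coefficient $2^{\ell_2}$, and its monomial has second moment $2^{\ell_1}$. Distinct monomials are orthogonal, so $\E|\Haf X|^4=\sum2^{\ell_1}4^{\ell_2}$. This counts the permutations having only even cycles, with weight $2$ per cycle. Their exponential generating function is $(1-x^2)^{-1}$, so the sum is $N!$. Hence $\E\psi(X)^2=N!!/(N-1)!!\le N$, and for $L>0$,
\begin{align}\label{eqn:trunc}
\E\min(\psi(X),L)\ge1-N/L .
\end{align}

Put $\rho=M^{-a/43}$, $N_0=\rho^{-2}$, $L=\rho^{-3}$ and $\eta=\rho^4$, and let $T\le1/\rho$. For large $M$ we have $\omega\le c_0(\eta/N_0)^7$, so $Z_N$ is $\eta$-good for all even $N$ with $2\le N\le N_0$. On input $z$, one trial of the simulator proceeds as follows.
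\begin{enumerate}[1.]
\item Draw $n$ from the Poisson law with mean $T/2$, and draw $N=2n$ labels from $p$. Reject if $N>N_0$ or if two labels coincide.
\item Form $Y$ from $Z_N$ and add an independent Gaussian diagonal. Run the algorithm for $\ghe$, with $\varepsilon=\delta=\eta$, to estimate $\psi(Y)$. Let $\hat\psi$ be the estimate clipped to $[0,L]$. If $N=0$, take $\hat\psi=1$.
\item With probability $\hat\psi/L$, output the pattern $S$. Otherwise reject.
\end{enumerate}
Let $R_z[S]$ be $L$ times the probability that a trial outputs $S$. Define $\tilde R_z$ in the same way, with $\min(\psi(Z_N),L)$ in place of $\hat\psi$.

Fix $N\le N_0$. By goodness and Lemma~\ref{lem:stable}, we have $|\hat\psi-\min(\psi(Z_N),L)|\le2\eta$ except with probability $O(\eta)$ over $z$ and the trial. Hence $\E_z\|R_z-\tilde R_z\|_1=O(L\eta)=O(\rho)$. The same two facts and \eqref{eqn:trunc} give $\E\min(\psi(Z_N),L)\ge1-N_0/L-O(L\eta)$. Since $\P[N>N_0]\le T/N_0$, and collisions have probability at most $N_0^2\kappa$ when $N\le N_0$,
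\[
\E_z\|\tilde R_z\|_1\ge1-\frac{T}{N_0}-\frac{N_0}{L}-O(L\eta)-LN_0^2\kappa=1-O(\rho).
\]
By \eqref{eqn:poisson}, $\vartheta\tilde R_z\le P_z$ pointwise, and $\vartheta=1-O(\rho)$. As $P_z$ has total mass $1$, it follows that $\E_z\|P_z-\tilde R_z\|_1=O(\rho)$, and so $\E_z\|P_z-R_z\|_1=O(\rho)$.

The simulator runs $\lceil LM\rceil$ trials and returns the first output, or the vacuum if there is none. If $\|P_z-R_z\|_1\le1/2$, then all trials reject with probability at most $e^{-M/2}$. Conditioned on acceptance, the output has law $R_z/\|R_z\|_1$, which is within TVD $\|P_z-R_z\|_1$ of $P_z$. The mean error is therefore $O(\rho)$, and \eqref{eqn:sim} holds with $c=a/44$.

Both reductions use the device only through polynomially many bits of $U$ and $q$, which can be supplied as advice. A simulator with advice and Conjecture~\ref{conj:ghe} therefore give $\mathsf P^{\#\mathsf P}\subseteq\bpp^\np/\mathrm{poly}=\mathsf P^\np/\mathrm{poly}$. By Toda's theorem \cite{toda}, $\np^\np\subseteq\mathsf P^\np/\mathrm{poly}$. The Karp--Lipton theorem \cite{kl}, relative to an $\np$-complete oracle, then collapses the polynomial hierarchy.
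\end{proof}

\section{Proof of Theorem~\ref{thm:single}}\label{sec:single}

The idea is to mix the idler beams of several weak sources with one bright beam before counting them. The bright beam acts as a local oscillator, so the counts record approximately Gaussian amplitudes. Counting its twin beam reveals how many signal photons were emitted. When there is exactly one, it occupies a known random mode.

\subsection{The device}
Put $R=2n^2$, $L=2R+1$, $t^2=n/R^2$ and $t_0^2=1-1/B$, and write $e(x)=e^{2\pi\ii x}$. A two-mode squeezed vacuum with parameter $t$ is the state $\sqrt{1-t^2}\exp(ta^\dagger b^\dagger)|0\rangle$. It is made from two single-mode squeezers and a beam splitter.

The device has rows $g=1,\ldots,R$. Row $g$ contains a monitor mode $c_g$, idler modes $\hat b_{g,0},\ldots,\hat b_{g,L-1}$, and signal modes $\hat a_{g,1},\ldots,\hat a_{g,R}$. The pair $(c_g,\hat b_{g,0})$ is squeezed with parameter $t_0$. For $1\le j\le R$, the pair $(\hat a_{g,j},\hat b_{g,j})$ is squeezed with parameter $t$. The remaining idlers are in the vacuum. The interferometer applies a Fourier transform to the idlers of each row and to the signals of each column:
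\[
\hat b_{g,j}^\dagger\mapsto L^{-1/2}\sum_{k=0}^{L-1}e(jk/L)\,b_{g,k}^\dagger,\qquad
\hat a_{g,j}^\dagger\mapsto R^{-1/2}\sum_{h=1}^Re(gh/R)\,a_{h,j}^\dagger .
\]
All $R(3R+2)$ modes are then counted. This is $\mathcal F_{n,B}$. Its mean photon number is $2R(B-1)+O(n)$.

\subsection{Output probabilities}
Consider one row, after the idler transform and before the signal transform. Omitting the row index and the normalizing factor $(1-t_0^2)^{1/2}(1-t^2)^{R/2}$, its state is
\[
\exp\Big(L^{-1/2}\sum_kb_k^\dagger\Big(t_0c^\dagger+t\sum_{j=1}^Re(jk/L)\,\hat a_j^\dagger\Big)\Big)|0\rangle .
\]
Suppose that the idler counts are $\boldsymbol\ell=(\ell_k)$, with total $\ell$, and that the monitor count is $m$. Let $\Mult(\boldsymbol\ell)=L^{-\ell}\ell!/\prod_k\ell_k!$ be the uniform multinomial probability. Expanding the exponential, the unnormalized signal state is $\Mult(\boldsymbol\ell)^{1/2}t_0^m|0\rangle$ if $\ell=m$. If $\ell=m+1$, it is
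\begin{align}\label{eqn:herald}
\Mult(\boldsymbol\ell)^{1/2}\,t_0^m\,t\sum_{j=1}^Rx_j\hat a_j^\dagger|0\rangle,\qquad x_j=\ell^{-1/2}\sum_k\ell_k\,e(jk/L).
\end{align}

Define a law $Q$ on outcomes as follows. Independently choose a uniform set of rows $g_1<\cdots<g_n$, a uniform set of columns $j_1<\cdots<j_n$, and uniform $h_1,\ldots,h_n\in\{1,\ldots,R\}$. Put one photon in each signal mode $(h_b,j_b)$ and none in the other signal modes. Choose independent monitor counts $m_g\ge0$ with probabilities $(1-t_0^2)t_0^{2m_g}$. In row $g$, place $m_g+1$ photons if the row was chosen, and $m_g$ photons otherwise, independently and uniformly among the $L$ idlers. The outcome $S$ determines the rows, the columns, the $h_b$ and all counts, so
\[
Q[S]=\binom Rn^{-2}R^{-n}\prod_{g=1}^R(1-t_0^2)\,t_0^{2m_g}\Mult(\boldsymbol\ell_g).
\]
Let $x_{g,j}$ be the amplitudes \eqref{eqn:herald} of row $g$, and define the $n\times n$ matrix
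\[
Z_{ab}=x_{g_a,j_b}\,e(g_ah_b/R).
\]
After the signal transform, the product of the $n$ linear forms $t\sum_jx_{g_a,j}\hat a_{g_a,j}^\dagger$ has amplitude $t^nR^{-n/2}\Per Z$ on the chosen signal pattern. With $\psi=|\Per|^2/n!$, every $S$ in the support of $Q$ therefore has probability
\[
P[S]=w\,Q[S]\,\psi(Z),\qquad w=(1-t^2)^{R^2}\,t^{2n}\binom Rn^2n! .
\]
Since $(1-t^2)^{R^2}\ge e^{-n-1}$ and $\binom Rn\ge\frac34R^n/n!$, we have $w\ge c\,e^{-n}n^n/n!=\Omega(n^{-1/2})$.

\subsection{The hidden matrix}
Condition on the $g_a$, $j_b$, $h_b$ and $m_g$. The rows of $Z$ are then independent. Row $a$ is $\ell^{-1/2}$ times a sum of $\ell=m_{g_a}+1$ independent copies of the vector
\[
\varphi=\big(e(j_bk/L)\,e(g_ah_b/R)\big)_{b=1}^n,\qquad k\text{ uniform in }\Z/L\Z .
\]
The $j_b$ are distinct, and $0<j_b<j_b+j_{b'}<L$. Hence $\E\varphi=0$, $\E\varphi\varphi^\dagger=I$ and $\E\varphi\varphi^T=0$. In particular $\E\|Z\|^2=n^2$.

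Replace the copies of $\varphi$ one at a time by independent vectors with law $\gamma_n$. The first two moments agree, so by \eqref{eqn:deriv} each replacement changes the law of $Y$ by at most $C(n/\ell)^{3/2}\sigma^{-3}$. At the end, $Y$ has law $\gamma_{n^2}$. Each value of $m_g$ has probability at most $1/B$, so $\E(m_g+1)^{-1/2}\le3B^{-1/2}$. Thus
\[
\dtv(\Law(Y),\gamma_{n^2})\le Cn^{5/2}\sigma^{-3}B^{-1/2}.
\]
With $N=2n$, it follows that $Z$ is $\eta$-good for $B=\lceil C(N/\eta)^{20}\rceil$ and $C$ large. For this $B$ we also have $1/B\le\eta^2/N$. Lemma~\ref{lem:reduction}, with a constant setting $z$ and with $\eta$ a small multiple of $\min(\varepsilon,\delta,1)$, now solves $\gpe$. \qed

\section{Proof of Proposition~\ref{prop:examples}}\label{sec:examples}

In case (i), the ports are uniform and independent of each other and of the source. So $\nu=0$ and $\kappa=\sum_kq_k^2=1/K$. For (ii) and (iii) we use the following estimate.

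\begin{lem}\label{lem:mu}
Let $\lambda_{kl}=M\sum_i|U_{ik}|^2|U_{il}|^2$ and $\mu^2=\sum_{k,l}q_kq_l\lambda_{kl}^2-1$. Then
\[
\omega^2\le C\Big(\mu^2+\sum_kq_k^2\lambda_{kk}^2\Big).
\]
\end{lem}

\begin{proof}
Expanding the square shows that $\mu^2=M^{-2}\sum_{i,j}(M^2p_{ij}-1)^2$. So $(p_{ij})$ and its two marginals are within TVD $\mu/2$ of uniform, which gives $\nu\le3\mu/2$. At most $4\mu^2M^2$ pairs have $p_{ij}<1/(2M^2)$, and they contribute at most $2\mu^2$ to $\kappa$. The other pairs contribute at most
\[
2M^2\sum_{i,j,k}q_k^2|U_{ik}|^4|U_{jk}|^4=2\sum_kq_k^2\lambda_{kk}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}(ii)--(iv)]
(ii) By the Weingarten formula \cite{cs}, a product of four factors $|U_{ik}|^2$ has mean $O(M^{-4})$, and has mean $M^{-4}(1+O(1/M))$ if the four entries are distinct. Hence $\E\lambda_{kk}^2=O(1)$, and $\E\lambda_{kl}^2=1+O(1/M)$ for $k\ne l$. Since $K\le M$, Lemma~\ref{lem:mu} gives $\E\,\omega^2=O(1/K)$.

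(iii) The matrix $(|U_{ik}|^2)$ is circulant. Its eigenvalues are $\alpha_r=\sum_x|U_{x0}|^2e^{2\pi\ii rx/M}$ for $0\le r<M$, with $\alpha_0=1$. Thus
\[
\mu^2=\sum_{r\ne0}|\alpha_r|^4,\qquad\lambda_{kk}=\sum_r|\alpha_r|^2\le1+\sqrt M\mu,
\]
and Lemma~\ref{lem:mu} gives $\omega^2\le C(\mu^2+1/M)$. The eigenvalues of $H$ are $2\cos(2\pi m/M)$. With $\zeta_r=4\tau\sin(\pi r/M)$, we obtain
\[
\alpha_r=\frac1M\sum_{m=0}^{M-1}\exp\Big(-\ii\zeta_r\sin\frac{\pi(2m+r)}{M}\Big).
\]
The Jacobi--Anger expansion then gives $|\alpha_r|\le\sum_{j\in M\Z}|J_j(\zeta_r)|$, where $J_j$ is the Bessel function. For $|j|\le2\zeta_r$ we use Landau's bound $|J_j(\zeta)|\le\zeta^{-1/3}$ \cite{landau}. For $|j|>2\zeta_r$ we use $|J_j(\zeta_r)|\le(\zeta_r/2)^{|j|}/|j|!\le(e/4)^{|j|}$. Hence, for $r\ne0$,
\[
|\alpha_r|\le\zeta_r^{-1/3}+4\zeta_r^{2/3}/M+Ce^{-cM}.
\]
Since $8\tau\min(r,M-r)/M\le\zeta_r\le4\tau$, summing fourth powers proves the claim. The terms $1/M$ and $Me^{-cM}$ are absorbed because $\tau\ge M$.

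(iv) Index the modes by $\mathbb F_2^m$, where $M=2^m$, so that $U_{ik}=M^{-1/2}(-1)^{i\cdot k}$. For fixed $z$, the entry $(Z_N)_{ab}$ depends only on $i_a+i_b$. If four of the labels sum to zero, then two entries of $Z_N$ coincide, which has probability zero under $\gamma_d$. Each of these $\binom N4$ events has probability $1/M$. They are pairwise independent, because two distinct nonzero linear forms over $\mathbb F_2$ are linearly independent. By Chebyshev's inequality, the probability that none occurs is at most $M/\binom N4$.
\end{proof}

\begin{thebibliography}{SIWGG26}

\bibitem[AA13]{aa} S.~Aaronson and A.~Arkhipov, \emph{The computational complexity of linear optics}, Theory of Computing \textbf{9} (2013), 143--252.

\bibitem[BGP00]{bgp} M.~Bellare, O.~Goldreich, and E.~Petrank, \emph{Uniform generation of NP-witnesses using an NP-oracle}, Inform. and Comput. \textbf{163} (2000), 510--526.

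\bibitem[C\'S06]{cs} B.~Collins and P.~\'Sniady, \emph{Integration with respect to the Haar measure on unitary, orthogonal and symplectic group}, Comm. Math. Phys. \textbf{264} (2006), 773--795.

\bibitem[DMV+22]{deshpande} A.~Deshpande, A.~Mehta, T.~Vincent, et al., \emph{Quantum computational advantage via high-dimensional Gaussian boson sampling}, Sci. Adv. \textbf{8} (2022), eabi7894.

\bibitem[EID+23]{ehrenberg} A.~Ehrenberg, J.~T. Iosue, A.~Deshpande, D.~Hangleiter, and A.~V. Gorshkov, \emph{Transition of anticoncentration in Gaussian boson sampling}, arXiv:2312.08433.

\bibitem[GWD17]{gwd} X.~Gao, S.-T. Wang, and L.-M. Duan, \emph{Quantum supremacy for simulating a translation-invariant Ising spin model}, Phys. Rev. Lett. \textbf{118} (2017), 040502.

\bibitem[GOJ26]{goj} B.~Go, C.~Oh, and H.~Jeong, \emph{On computational complexity and average-case hardness of shallow-depth boson sampling}, Quantum \textbf{10} (2026), arXiv:2405.01786.

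\bibitem[GBA+22]{grier} D.~Grier, D.~J. Brod, J.~M. Arrazola, M.~B. de~Andrade Alonso, and N.~Quesada, \emph{The complexity of bipartite Gaussian boson sampling}, Quantum \textbf{6} (2022), 863.

\bibitem[HKS+17]{hamilton} C.~S. Hamilton, R.~Kruse, L.~Sansoni, S.~Barkhofen, C.~Silberhorn, and I.~Jex, \emph{Gaussian boson sampling}, Phys. Rev. Lett. \textbf{119} (2017), 170501.

\bibitem[KL80]{kl} R.~M. Karp and R.~J. Lipton, \emph{Some connections between nonuniform and uniform complexity classes}, Proc. 12th ACM STOC (1980), 302--309.

\bibitem[KHS+19]{kruse} R.~Kruse, C.~S. Hamilton, L.~Sansoni, S.~Barkhofen, C.~Silberhorn, and I.~Jex, \emph{Detailed study of Gaussian boson sampling}, Phys. Rev. A \textbf{100} (2019), 032326.

\bibitem[Lan00]{landau} L.~J. Landau, \emph{Bessel functions: monotonicity and bounds}, J. London Math. Soc. \textbf{61} (2000), 197--215.

\bibitem[LLR+14]{lund} A.~P. Lund, A.~Laing, S.~Rahimi-Keshari, T.~Rudolph, J.~L. O'Brien, and T.~C. Ralph, \emph{Boson sampling from a Gaussian state}, Phys. Rev. Lett. \textbf{113} (2014), 100502.

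\bibitem[MFIB18]{markov} I.~L. Markov, A.~Fatima, S.~V. Isakov, and S.~Boixo, \emph{Quantum supremacy is both closer and farther than it appears}, arXiv:1807.10749.

\bibitem[Mec09]{meckes} E.~Meckes, \emph{On the approximate normality of eigenfunctions of the Laplacian}, Trans. Amer. Math. Soc. \textbf{361} (2009), 5377--5399.

\bibitem[MMD19]{mmd} G.~Muraleedharan, A.~Miyake, and I.~H. Deutsch, \emph{Quantum computational supremacy in the sampling of bosonic random walkers on a one-dimensional lattice}, New J. Phys. \textbf{21} (2019), 055003.

\bibitem[NPS14]{nps} I.~Nourdin, G.~Peccati, and Y.~Swan, \emph{Entropy and the fourth moment phenomenon}, J. Funct. Anal. \textbf{266} (2014), 3170--3207.

\bibitem[SGGM26]{sggm} L.~Shou, A.~V. Gorshkov, V.~Galitski, and S.~H. Miller, \emph{Proof of the hiding conjecture for Gaussian boson sampling with an arbitrary number of squeezed input modes}, arXiv:2608.19314.

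\bibitem[SIW+26]{siwgg} L.~Shou, J.~T. Iosue, Y.-X. Wang, V.~Galitski, and A.~V. Gorshkov, \emph{Depth dependence of entanglement and circuit complexity in random linear optical networks}, arXiv:2604.14277.

\bibitem[SMG25]{smg} L.~Shou, S.~H. Miller, and V.~Galitski, \emph{Proof of hiding conjecture in Gaussian boson sampling}, arXiv:2508.00983.

\bibitem[Sto85]{stockmeyer} L.~Stockmeyer, \emph{On approximation algorithms for \#P}, SIAM J. Comput. \textbf{14} (1985), 849--861.

\bibitem[Tod91]{toda} S.~Toda, \emph{PP is as hard as the polynomial-time hierarchy}, SIAM J. Comput. \textbf{20} (1991), 865--877.

\bibitem[Zha26]{zhao} H.~Zhao, \emph{Uniform hiding and two routes to relative accuracy in Gaussian boson sampling}, arXiv:2609.01008.

\bibitem[ZDQ+21]{zhong21} H.-S. Zhong, Y.-H. Deng, J.~Qin, et al., \emph{Phase-programmable Gaussian boson sampling using stimulated squeezed light}, Phys. Rev. Lett. \textbf{127} (2021), 180502.

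\bibitem[ZWD+20]{zhong20} H.-S. Zhong, H.~Wang, Y.-H. Deng, et al., \emph{Quantum computational advantage using photons}, Science \textbf{370} (2020), 1460--1463.

\end{thebibliography}

\end{document}
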